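# TESSERA: The Minimax Boundary for Sparse Changes in Low-Rank Dynamic Networks and Its Jump at the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax boundary for detecting a change point that affects $s$ of the $n$ nodes of a low-rank dynamic network with delocalized eigenvectors. At edge density $\rho$, the squared boundary has order $\rho s\{\log(1+\sqrt n/s)+\omega^2\}$, with the logarithm capped by the degree of the pooled network. Here $\omega\le1$ is the size of the largest eigenvalue that the model allows below the Kesten–Stigum threshold, in units of that threshold. Eigenvalues above the threshold contribute nothing. In particular, for dense changes in a model of given rank, the boundary falls from $\rho n$ to $\rho\sqrt n$ as the smallest eigenvalue crosses the threshold. A single polynomial-time test attains the boundary up to constants without knowing the sparsity, the density or the spectrum. Its level is guaranteed in finite samples for every mean matrix. Two snapshots suffice, and the pooled degree may diverge arbitrarily slowly.

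*Running title*: TESSERA

## 1 Introduction

Records of collaboration, trade or communication are often collected repeatedly on one population, giving a sequence of graphs on a common set of $n$ nodes. We model the adjacency matrices $X^{(1)},\dots,X^{(T)}$ as independent and symmetric, with zero diagonal and independent Bernoulli entries above it. The edge probabilities have order at most $\rho$. They are given by a low-rank matrix $\Theta_1$ up to an unknown time $\tau^*$ and by $\Theta_2$ afterwards. With $\Delta=\Theta_1-\Theta_2$, the basic question is how large the signal strength

$$\frac{\tau^*(T-\tau^*)}{T}\sum_{i<j}\Delta_{ij}^2 \tag{1}$$

must be for the change to be detectable. The case $T=2$ is two-sample network testing.

General-purpose tests need (1) to be of order at least $\rho n$. This is so for the operator-norm tests of Ghoshdastidar et al. (2020) and Enikeeva and Klopp (2021), and for the cycle-count test of Jin et al. (2024). Smaller changes are known to be detectable in special settings. For the balanced two-block model, Gangrade et al. (2018) detect $n^{1/2+\gamma}$ membership changes when the signal-to-noise ratio exceeds an unspecified constant, and prove impossibility below another constant. Brahma et al. (2026) test equality of two eigenspaces at an optimal rate that corresponds to $\rho\sqrt n$. They assume degrees much larger than $\sqrt n$ and all eigenvalues of the maximal order $n\rho$.

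Fan, Liu, Lv and Sun (2025) asked how the boundary depends jointly on low rank and on the sparsity of the change, and whether a practical test can adapt to that sparsity. They took $\Delta$ to be supported on an $s\times s$ block. Their lower bound is $\rho s$ for $s\ge\sqrt n$ and $\rho s\log(cn/s^2)$ for $s<\sqrt{cn}$, and their MOSAIC test has rate $\rho s\log(en)$. The two bounds concern different classes, however. The lower bound allows localized eigenvectors, while the upper bound requires delocalized ones. Proposition 1 below shows that two delocalized low-rank matrices cannot differ only on a block of size $o(n)$. The alternative for that upper bound is therefore empty in the sparse regime, and the question remains open for delocalized networks.

In this paper we answer it. We call a change $s$-sparse if it involves only pairs that contain one of $s$ nodes. This includes block changes, and it is what happens when $s$ nodes move in a latent space (Zheng, 2025). The answer depends on the position of the eigenvalues relative to the Kesten–Stigum (KS) level $q$ of the pooled network, which has order $\sqrt{n\rho/T}$. When $nT\rho\ge\log n$, the boundary for (1) is as follows, up to constants.

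| What is assumed about the spectrum | $s\le\sqrt n$ | $s>\sqrt n$ |
|---|---|---|
| Nothing, or $K$ eigenvalues above $\kappa q$ with $\kappa<1$ | $\rho s\log(en/s^2)$ | $\rho s$ |
| $K$ eigenvalues above $\kappa q$ with $\kappa>1$, the rest below $\delta q$ with $\delta\le1$ | $\rho s\log(en/s^2)$ | $\rho(\sqrt n+\delta^2s)$ |
| Rank $K$, all eigenvalues above $\kappa q$ with $\kappa>1$ | $\rho s\log(en/s^2)$ | $\rho\sqrt n$ |

We make three contributions. First, we obtain matching bounds at every sparsity level, with no logarithmic gap. The first row shows that the formula of Fan et al. (2025) is the correct one for node-sparse changes, and that no eigenvalue condition is needed to attain it. Second, we show that the boundary jumps by a factor of up to $\sqrt n$, exactly at the KS threshold. Above the threshold it has the same order as for a sparse vector in $\mathbb R^n$ (Baraud, 2002; Collier et al., 2017; see Liu et al., 2021, for change points). Third, we construct one adaptive test that attains all these rates and has finite-sample level. It requires only $nT\rho\to\infty$, whereas the empirical MOSAIC test assumes $T\rho\gg\log n$. We call it TESSERA, for thinned-edge spectral sketch with exact randomization.

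Section 2 formulates the problem and states the boundary. Section 3 constructs the test, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $d_k(\cdot)$ for the $k$th largest singular value and $\operatorname{col}(\cdot)$ for the column space. The positive semidefinite order is $\preceq$. For $J\subset[n]$, $I_J$ is the coordinate projection onto $J$ and $\mathbf 1_J$ is its indicator vector. The letters $c,C$ denote positive constants that depend only on the fixed parameters of Section 2.1. The abbreviation w.h.p. means with probability tending to one.

## 2 Minimax-optimal rate of detection boundary

### 2.1 Formulation of the testing problem

Fix integers $2\le K<K^*$ and constants $\mu\ge2K^*$, $0<h\le1/3$, $\kappa\ge0$ and $0<\alpha<\eta<1$. The remaining parameters may depend on $n$ in any way such that

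$$2\le T\le n,\qquad \rho\to0,\qquad nT\rho\to\infty,\qquad s\in[n],\qquad \delta\in[0,\infty].$$

For a parameter $(\Theta_1,\Theta_2,\tau^*)$, define the pooled mean, its leading eigenvalue and its KS level by

$$\bar\Theta=\frac{\tau^*}{T}\Theta_1+\frac{T-\tau^*}{T}\Theta_2,\qquad \bar d=d_1(\bar\Theta),\qquad q=\sqrt{\bar d/T}.$$

**Condition 1.** The matrices $\Theta_1,\Theta_2\in[0,1]^{n\times n}$ are symmetric with rank at most $K^*$. The orthogonal projector $P_l$ onto $\operatorname{col}(\Theta_l)$ has diagonal entries at most $\mu/n$. Moreover, $hT\le\tau^*\le(1-h)T$ and $n\rho/2\le\bar d\le2n\rho$.

**Condition 2.** We have $d_K(\bar\Theta)\ge\kappa q$ and $d_{K+1}(\Theta_l)\le\delta q$ for $l=1,2$.

The diagonals of $\Theta_l$ serve only to define the spectrum and do not affect the data. Condition 1 covers block models, their degree-corrected and mixed-membership versions, and generalized random dot product graphs, whenever the coherence is bounded.

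Condition 2 follows the division into spiked and weak eigenvalues used by Fan et al. (2025), who place the spikes above $q\log^3n$. It is void when $\kappa=0$ and $\delta=\infty$, and it restricts the rank to $K$ when $\delta=0$. Eigenvalues may have either sign, and we assume no eigengap and no bound on the condition number.

The null space $\mathcal N$ consists of the parameters that satisfy both conditions and have $\Theta_1=\Theta_2$. The alternative space $\mathcal A(s,\epsilon)$ consists of those that satisfy both conditions, have signal strength (1) at least $\epsilon^2$, and admit a set $J$ with

$$|J|\le s,\qquad \Delta_{ij}=0\ \text{ whenever } i\notin J \text{ and } j\notin J. \tag{2}$$

We test $\mathcal N$ against $\mathcal A(s,\epsilon)$. The following fact explains why sparsity is defined by (2).

**Proposition 1.** *Under Condition 1, for all $J,J'\subset[n]$,*

$$\|I_J\Delta I_{J'}\|_F\le\Big(\sqrt{\mu|J|/n}+\sqrt{\mu|J'|/n}\Big)\|\Delta\|_F .$$

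*In particular, if $\Delta$ is supported on $J\times J$ and $|J|<n/(4\mu)$, then $\Delta=0$.*

The proof uses only the bound on the projectors. It therefore applies to the class in Theorems 2 and 4 of Fan et al. (2025).

### 2.2 Lower bound result

For $\kappa\ne1$, define

$$\epsilon_n^2=\rho s\,(\ell_n+\omega^2),\qquad \ell_n=\min\Big\{\log\Big(1+\frac{\sqrt n}{s}\Big),\,nT\rho\Big\},\qquad \omega=\begin{cases}1,&\kappa<1,\\ \min(\delta,1),&\kappa>1.\end{cases}\tag{3}$$

**Theorem 1 (Lower bound).** *Let $\kappa\neq1$. There is a constant $\underline c>0$ such that, for all large $n$, every test of level $\alpha$ on $\mathcal N$ has power less than $\eta$ at some point of $\mathcal A(s,\underline c\,\epsilon_n)$.*

The two terms of (3) have different origins. The term $\rho s\ell_n$ is the cost of not knowing which nodes changed, and it is present even if $\Theta_2$ is known. The term $\rho s\omega^2$ is the cost of an eigenvector that the data do not reveal, and it is present even if $J$ is known. The cap $nT\rho$ reflects the largest change that $s$ nodes can make. When the cap is active, changes of a constant fraction of that size are undetectable.

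### 2.3 Upper bound result

**Theorem 2 (Upper bound).** *Let $\kappa\ne1$. The TESSERA test of Section 3 has level $\alpha$, runs in polynomial time and takes only $\alpha$, $h$ and $K^*$ as inputs. There is a constant $\bar c$ such that, for all large $n$, its power is at least $\eta$ at every point of $\mathcal A(s,\bar c\,\epsilon_n)$.*

Thus $\epsilon_n$ is the minimax detection boundary. Neither adaptation nor computation costs more than a constant factor. The simplest case already shows the jump.

**Corollary 1.** *For two networks of rank at most $K$ and an unrestricted difference, that is, $T=2$, $\delta=0$ and $s=n$, the minimax boundary for $\sum_{i<j}\Delta_{ij}^2$ has order $\rho n$ for every fixed $\kappa<1$. It has order $\rho\sqrt n$ for every fixed $\kappa>1$.*

## 3 Implementation of TESSERA

The idea is that a symmetric rank-$K$ matrix $\Theta$ is determined by the product $\Theta U$, provided $U^\top$ is injective on $\operatorname{col}(\Theta)$. This is the Nyström principle of randomized linear algebra (Halko et al., 2011). So $U$ need not estimate the eigenvectors consistently. A constant correlation is enough to reduce the problem from $n^2$ coordinates to $O(n)$, and such a correlation is available above the KS threshold. Directions that $U$ misses have size $O(\omega q)$. Delocalization spreads them evenly over the nodes, so $s$ nodes can hide a signal of only $O(\rho s\omega^2)$ in them.

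We obtain $U$ from the Bethe Hessian of Saade et al. (2014). Splitting edges into a training part and a test part is an idea that Gangrade et al. (2018) used for the two-block model.

### 3.1 Construction of the test

Let $\tau=\lceil hT\rceil$. The left and right windows are the first and last $\tau$ time points. For a symmetric matrix $N$ of edge counts, let $\Pi_m(N)$ be the coordinate projection onto the nodes whose degree in $N$ is at most $m$ times the average degree. Run Steps 1–4 for all $m,L\in\{2,\dots,n\}$, and Step 5 for all such $m$.

**Step 1 (Thinning).** Independently mark each observed edge of each snapshot as a test edge with probability $1/m$, and as a training edge otherwise. Let $A$ count the training edges over all $T$ snapshots. Let $D$ be the count of test edges in the left window minus the count in the right window.

**Step 2 (Sketch).** With $\Pi=\Pi_m(A)$ and $\hat z=(1+1/m)\max(1,\|\Pi A\Pi\|)^{1/2}$, form

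$$\hat H_\pm=\hat zI+\Pi\{\operatorname{diag}(A\mathbf 1)/\hat z\mp A\}\Pi .$$

Take the $2K^*$ lowest eigenvectors of each matrix, and let $\hat V$ be an orthonormal basis of their joint span, chosen by a fixed rule. Obtain $U$ from $\hat V$ by setting to zero every row of squared norm larger than $L/n$.

**Step 3 (Scores).** For each node $i$ and each column $u$ of $U$, compute the two scores

$$\frac{\sqrt n}{\hat z}\sum_{j>i}D_{ij}u_j\qquad\text{and}\qquad\frac{\sqrt n}{\hat z}\sum_{j<i}D_{ij}u_j .$$

For $k=0,\dots,n$, let $Q_k(D)$ be the sum of $\phi_k(Z)=(|Z|-\sqrt k)_+^2$ over all scores $Z$.

**Step 4 (Calibration).** For each $k$, draw $\lceil m^2L^2(k+1)^2/\alpha\rceil$ symmetric copies $D^*$ by multiplying the entries $D_{ij}$, $i<j$, by independent uniform signs. Reject if $Q_k(D)>Q_k(D^*)$ for every copy.

**Step 5 (Large changes).** Let $N_1,N_2$ be the unthinned edge counts in the two windows, and let $\Pi'=\Pi_m(\sum_tX^{(t)})$. Compute $Q_{\rm op}=\|\Pi'(N_1-N_2)\Pi'\|$. Draw $\lceil4m^2/\alpha\rceil$ copies by randomly permuting the $2\tau$ window observations, independently for each pair of nodes. Reject if $Q_{\rm op}$ strictly exceeds its value on every copy.

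TESSERA rejects if any of these comparisons rejects.

### 3.2 Size of the test

**Theorem 3 (Finite-sample size).** *For all $n\ge2K^*$ and $T\ge2$, and every symmetric $\Theta_1=\Theta_2\in[0,1]^{n\times n}$, TESSERA rejects with probability at most $\alpha$.*

Neither condition of Section 2 is needed here. A misspecified rank can therefore reduce the power but cannot inflate the size.

## 4 Discussions

For a delocalized low-rank network, the difficulty of change-point detection is set by the number of affected nodes and by the largest eigenvalue allowed below the KS threshold. A weak direction makes the problem harder as it grows, until it reaches the threshold. Beyond that point it no longer affects the rate.

Several questions remain. Our constants depend on $\kappa$, and we do not determine the rate in a shrinking window around $\kappa=1$. We also do not treat bounded pooled degree, growing rank or coherence, or change points near the ends of the sequence. Finally, the grids and weights in Section 3 were chosen for the proofs, and we have not studied their numerical performance.

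## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Benaych-Georges, F., C. Bordenave, and A. Knowles (2020). Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2141–2161.

Borcea, J., P. Brändén, and T. M. Liggett (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 521–567.

Brahma, R., J. Agterberg, and Y. Chen (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 923–958.

Dong, D. and T. McKenzie (2026). Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.

Enikeeva, F. and O. Klopp (2021). Change-point detection in dynamic networks with missing links. arXiv:2106.14470.

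Fan, Y., J. Liu, J. Lv, and A. Sun (2025). MOSAIC: Minimax-optimal sparsity-adaptive inference for change points in dynamic networks. arXiv:2509.06303.

Gangrade, A., P. Venkatesh, B. Nazer, and V. Saligrama (2018). Testing changes in communities for the stochastic block model. arXiv:1812.00769.

Ghoshdastidar, D., M. Gutzeit, A. Carpentier, and U. von Luxburg (2020). Two-sample hypothesis testing for inhomogeneous random graphs. *Ann. Statist.* 48, 2208–2229.

Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review* 53, 217–288.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Jin, J., Z. T. Ke, S. Luo, and Y. Ma (2024). Optimal network pairwise comparison. arXiv:2408.06987.

Liu, H., C. Gao, and R. J. Samworth (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

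Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *Proc. 46th ACM STOC*, 694–703.

Mossel, E., J. Neeman, and A. Sly (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 431–461.

Saade, A., F. Krzakala, and L. Zdeborová (2014). Spectral clustering of graphs with the Bethe Hessian. *Adv. Neural Inf. Process. Syst.* 27.

Stephan, L. and L. Massoulié (2020). Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.

Watanabe, Y. and K. Fukumizu (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. *Adv. Neural Inf. Process. Syst.* 22.

Zheng, R. (2025). Detection and estimation of vertex-wise latent position shifts across networks. arXiv:2502.01947.

---

# Supplementary Material

## A Proofs of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

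The bound on the diagonal of $P_l$ gives, for every set $J$,

$$\|I_JP_l\|\le\|I_JP_l\|_F\le\sqrt{\mu|J|/n}. \tag{A.1}$$

Since $(I-P_1)\Delta(I-P_2)=0$, we have $\Delta=P_1\Delta+(I-P_1)\Delta P_2$. Multiply by $I_J$ on the left and $I_{J'}$ on the right, and apply (A.1) to each term. ∎

### A.2 Proof of Theorem 1

It suffices to treat the two terms of (3) separately. For each, we construct priors that put mass $1-o(1)$ on the null and alternative spaces and whose mixtures are within total variation distance $(\eta-\alpha)/2$. A level-$\alpha$ test then has average power at most $(\alpha+\eta)/2+o(1)<\eta$.

Take $\tau^*=\lfloor T/2\rfloor$. For an integer $R$, put $n_0=\lfloor n/R\rfloor$ and $\theta=R\rho$. Let $\Theta_0$ equal $\theta$ on $R$ disjoint diagonal blocks of size $n_0$, and zero elsewhere. Only the first block will be modified.

**Part I. The term $\rho s\ell_n$.** Let $R=K$ and $s'=\min(s,\lfloor\sqrt n\rfloor)$. The null is $\Theta_1=\Theta_2=\Theta_0$. For the alternative, draw a uniform subset $J$ of size $s'$ from the first block. Keep $\Theta_2=\Theta_0$, and replace the first block of $\Theta_1$ by $\theta(\mathbf 1+a\mathbf 1_J)(\mathbf 1+a\mathbf 1_J)^\top$, where $a>0$ is defined by

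$$18\tau^*n_0\theta a^2=\lambda:=\min\{\log(1+c_0n_0/s'^2),\ \tau^*n_0\theta\}$$

and $c_0$ is a small constant.

Then $a\le1/4$. Both matrices have rank $K$, and their projectors have diagonal entries at most $25/(16n_0)\le\mu/n$. The $K$ leading eigenvalues of $\bar\Theta$ lie in $[n_0\theta,25n_0\theta/16]$, and $n_0\theta/q\to\infty$. Hence Conditions 1 and 2 hold. The signal strength is at least

$$\tfrac12\tau^*s'(n_0-s')\theta^2a^2\ge c\rho s'\lambda\ge c'\rho s\ell_n .$$

For $s\le\sqrt n$, the last step uses concavity of the logarithm. For $s>\sqrt n$, it uses $\lambda\ge c$ and $s\ell_n\le\sqrt n$.

Let $(J',\Delta')$ be an independent copy of $(J,\Delta)$. We have $0\le\Delta_{ij}\le3\theta a$, and at most $n_0|J\cap J'|+s'^2$ pairs meet both $J$ and $J'$. With the product taken over the first block,

$$1+\chi^2=\mathbb E\prod_{i<j}\Big(1+\frac{\Delta_{ij}\Delta'_{ij}}{\theta(1-\theta)}\Big)^{\tau^*}\le\mathbb E\,e^{\lambda|J\cap J'|+\lambda s'^2/n_0}\le e^{2s'^2(e^\lambda-1)/n_0}\le e^{2c_0}.$$

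Here we used that the hypergeometric law is dominated in convex order by the binomial law (Hoeffding, 1963, Theorem 4). A small $c_0$ completes this part.

**Part II. The term $\rho s\omega^2$.** We may assume $\omega>0$. If $\kappa<1$, take $R=K-1$ and $\kappa_1=(1+\kappa)/2$. If $\kappa>1$, take $R=K$ and $\kappa_1=\omega/2$. Put $a=\kappa_1/\sqrt{Tn_0\theta}=o(1)$.

Fix a subset $J$ of the first block of size $s'=\min(s,\lfloor c_0n_0\rfloor)$. Draw $u$ uniformly from $\{\pm1\}^{n_0}$, and obtain $v$ by reversing its signs on $J$. Under the null, both first blocks equal $\theta(\mathbf 1\mathbf 1^\top+auu^\top)$. Under the alternative, $v$ replaces $u$ in $\Theta_1$. The signal strength is $\asymp Ts'n_0\theta^2a^2\asymp\rho s\omega^2$.

We check the conditions on the event $|\mathbf 1^\top u|\le n_0^{2/3}$, which holds w.h.p. There $|\mathbf 1^\top v|\le3c_0n_0$. The ranks are at most $R+1\le K^*$. The projectors have diagonal entries at most $2/\{n_0(1-3c_0)\}\le\mu/n$ for small $c_0$. Also $\bar d=(1+o(1))n_0\theta$, so $n_0\theta a=(1+o(1))\kappa_1q$.

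- If $\kappa>1$, then $d_K(\bar\Theta)\ge n_0\theta\gg q$ and $d_{K+1}(\Theta_l)\le n_0\theta a\le\delta q$.
- If $\kappa<1$, the ranks are at most $K$. The second eigenvalue of $\mathbf 1\mathbf 1^\top+auu^\top\succeq a(\mathbf 1\mathbf 1^\top+uu^\top)$ is at least $a(n_0-|\mathbf 1^\top u|)$. Moreover $\|vv^\top-uu^\top\|\le4\sqrt{c_0}\,n_0$. Weyl's inequality gives $d_K(\bar\Theta)\ge(1-4\sqrt{c_0}-o(1))\kappa_1q\ge\kappa q$ for small $c_0$.

To compare the mixtures we use a second-moment argument in the spirit of Mossel et al. (2015). Index the observations in the first block by $e=(\{i,j\},t)$. Put $\chi_e=(X^{(t)}_{ij}-\theta)/\sqrt{\theta(1-\theta)}$ and $\varepsilon=\theta a^2/(1-\theta)$. Under the constant mean $\Theta_0$, the products $\chi_F=\prod_{e\in F}\chi_e$ are orthonormal. The likelihood ratio of the null mixture with respect to that law is

$$\mathcal L_0=\mathbb E_u\prod_e(1+\sqrt\varepsilon\,u_iu_j\chi_e)=\sum_{F\text{ even}}\varepsilon^{|F|/2}\chi_F ,$$

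where $F$ is even if every node has even degree in the multigraph $F$.

The likelihood ratio $\mathcal L_1$ of the alternative mixture has the same expansion, except that some terms for which $F$ meets $J$ change sign. An even $F$ has at most $|F|$ nodes. By symmetry among the nodes,

$$\|\mathcal L_1-\mathcal L_0\|_{L^2}^2\le\frac{4s'}{n_0}\sum_{F\text{ even}}|F|\,\varepsilon^{|F|}.$$

Since $Tn_0\varepsilon=\kappa_1^2/(1-\theta)$, there is a constant $r>1$ such that $rTn_0\varepsilon\le1-c$. Using $|F|\le Cr^{|F|}$, the last sum is at most

$$C\,\mathbb E_u\prod_{i<j}(1+r\varepsilon u_iu_j)^T\le C\,\mathbb E_u\,e^{rT\varepsilon(\mathbf 1^\top u)^2/2}\le C(1-rTn_0\varepsilon)^{-1/2}\le C'.$$

The total variation distance is thus at most $C\sqrt{c_0}$, with $C$ free of $c_0$. A small $c_0$ completes the proof. ∎

## B Proofs of Theorems 2–3 and some key lemmas

Call a variable *Poisson-binomial* if it is distributed as a sum of independent Bernoulli variables. A *count matrix* is a symmetric matrix with zero diagonal and independent Poisson-binomial entries above it. We use the following fact.

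**Fact.** If $f(x,y)$ is a product of affine forms with nonnegative coefficients, then the coefficient of $y^j$ in $f$, if nonzero, is proportional to a Poisson-binomial generating function in $x$.

Indeed, $f$ has no zero with both variables in the open upper half-plane. Differentiation and setting $y=0$ either preserve this property or give the zero polynomial (Borcea et al., 2009, Section 3). The coefficient is therefore a real-rooted polynomial with nonnegative coefficients.

### B.1 Proof of Theorem 2

The level is given by Theorem 3, and the test involves polynomially many eigendecompositions and random copies. For the power, consider any sequence of parameters in $\mathcal A(s,\bar c\epsilon_n)$, with $J$ as in (2). No constant below depends on $\bar c$.

Put $b=\mu/h$ and $\beta=(1-\eta)/4$. Fix an integer $m\ge4b^2$ and write $z=1+1/m$. If $\kappa>1$, take $m$ so large that $\kappa_m:=\kappa\sqrt{1-1/m}>z$. Define

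$$d=(1-1/m)T\bar d,\qquad S=\bar\Theta/\bar d,\qquad M_l=\sqrt d\,\Theta_l/\bar d,\qquad M=\sqrt d\,S,$$

$$\Lambda=M_1-M_2,\qquad \mathcal E=n\|\Lambda\|_F^2 .$$

Then $\mathbb EA_{ij}=dS_{ij}$ for $i\ne j$, and $nT\rho/4\le d\le2nT\rho=o(n^2)$. The matrix $M$ is a convex combination of $M_1$ and $M_2$. Condition 2 gives $d_{K+1}(M_l)\le\delta$ and, for $\kappa>1$, $d_K(M)\ge\kappa_m$.

Since $0\le\Theta_l\le\bar\Theta/h$ entrywise, $\|\Theta_l\|\le\bar d/h$. With $\Theta_l=P_l\Theta_lP_l$, this yields

$$\|S\|=1,\qquad 0\le S_{ij}\le b/n,\qquad 0\le(M_l)_{ij}\le b\sqrt d/n. \tag{B.1}$$

We have $\mathcal E\ge T\|\Delta\|_F^2/(4\rho)$, and $\Lambda$ has at most $2sn$ nonzero entries. Hence

$$\bar c^2s(\ell_n+\omega^2)\le\mathcal E\le2b^2sd. \tag{B.2}$$

For $\bar c>2b$, this forces $\ell_n=\log(1+\sqrt n/s)\le2b^2d/\bar c^2$.

**Part I. Large changes.** Let $N_1^*,N_2^*$ be the window counts of a permuted copy in Step 5. They have equal means. If a pair has edge probabilities $\theta_t$, its entry in $N_l^*$ has generating function proportional to the coefficient of $y^\tau$ in $\prod_t(1-\theta_t+\theta_tx+y)$, where $t$ runs over both windows. By the Fact, $N_1,N_2,N_1^*,N_2^*$ are all count matrices.

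Their entries have means at most $bd/n$ and are bounded by those of $\sum_tX^{(t)}$. Apply Lemma 4 with $bd$ and $\mathbf 1\mathbf 1^\top/n$ in place of $d$ and $S$, and use Lemma 5(i). This gives $\|\Pi'(N-\mathbb EN)\Pi'\|\le C\sqrt d$ w.h.p. for each of the four matrices.

Thus each of the boundedly many copies of $Q_{\rm op}$ is at most $C\sqrt d$. By Lemma 5(ii), the observed value is at least $(h\|\Lambda\|-C)\sqrt d$. So there is a constant $C_0$ such that Step 5 rejects w.h.p. if $\|\Lambda\|>C_0$.

**Part II. Remaining changes.** From now on assume

$$\|\Lambda\|\le C_0,\qquad\text{so that}\qquad\mathcal E\le2K^*C_0^2n. \tag{B.3}$$

Take $L$ and $\delta_0$ from Lemma 1. We claim that for large $\bar c$, with probability at least $1-\beta-o(1)$,

$$n\|I_J\Lambda U\|_F^2\ge c\mathcal E\ \text{ if } s\le\sqrt n,\qquad n\|\Lambda U\|_F^2\ge c\mathcal E\ \text{ if } s>\sqrt n. \tag{B.4}$$

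There are three cases.

- If $s\le\sqrt n$, then $\mathcal E\ge\bar c^2s\log2$, and Lemma 1(a) applies.
- If $s>\sqrt n$, $\kappa>1$ and $\delta\le\delta_0$, then $\mathcal E\ge\bar c^2\delta^2s$, and Lemma 1(b) applies.
- Otherwise $\omega\ge\delta_0$, so $\mathcal E\ge\bar c^2\delta_0^2s$. For large $\bar c$, (B.3) then forces $s\le n/(64\mu)$, and Lemma 1(a) applies.

Let $\Gamma=\sqrt n\,\mathbb E(D\mid A)/\hat z$. By Lemma 2, $\Gamma_{ij}=\lambda\sqrt n\,\Lambda_{ij}r_{ij}$ for $i\neq j$, where $\lambda=\tau\bar d/(m\hat z\sqrt d)$ and $\mathbb E(r_{ij}-1)^2\le C\rho$. Lemma 5(iii) gives $\lambda\asymp1$ w.h.p., so $\|\Gamma\|_F^2\le C\mathcal E$. Since $\|U\|\le1$ and the rows of $U$ have squared norm at most $L/n$, Markov's inequality gives

$$\|(\Gamma-\lambda\sqrt n\Lambda)U\|_F^2=O_P\{(\rho+L/n)\mathcal E\}=o_P(\mathcal E).$$

The term $L/n$ accounts for the diagonal. Hence (B.4) also holds with $\Gamma$ in place of $\sqrt n\Lambda$ and a smaller constant. By Lemma 3, the power is at least $1-2\beta-o(1)>\eta$. ∎

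### B.2 Proof of Theorem 3

Under the null, the marked observations of each pair are i.i.d. over time, and different pairs are independent. Exchanging the two windows for one pair preserves the joint law and the matrix $A$, and it reverses the sign of $D_{ij}$. So, given $A$, the matrix $D$ and its copies are exchangeable. The same holds for the data and its copies in Step 5, because the permutations preserve $\Pi'$.

A comparison with $B$ copies therefore rejects with probability at most $1/(B+1)$. Summing over $m,L\ge2$ and $k\ge0$ bounds the size by $\alpha(0.65^2\cdot1.65+0.65/4)<\alpha$. ∎

### B.3 Lemmas 1–3 and their proofs

The first lemma shows that the sketch keeps a constant fraction of the change.

**Lemma 1.** *Assume (B.3). There are constants $L$ and $\delta_0\in(0,1]$ such that the following hold with probability at least $1-\beta-o(1)$.*

*(a) If $s\le n/(64\mu)$, then $n\|I_J\Lambda U\|_F^2\ge c\mathcal E-Cs$.*

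*(b) If $\kappa>1$ and $\delta\le\delta_0$, then $n\|\Lambda U\|_F^2\ge c\mathcal E-C\delta^2s$.*

*Proof.* Write $\hat P=\hat V\hat V^\top$ and $H_\pm=\hat H_\pm/\sqrt d=H^0_\pm\mp M$, as in Lemma 5(iii). Let $O$ be the set of rows zeroed in Step 2. Then $\hat V-U=I_O\hat V$ and $|O|\le4K^*n/L$. By (2) and symmetry, $\|\Lambda\|_F\le\sqrt2\|I_J\Lambda\|_F$.

We first show that w.h.p.

$$\|(I-\hat P)M\|\le C. \tag{B.5}$$

Let $w$ be a unit eigenvector of $M$ with eigenvalue $\lambda>0$. Then $(H_++\lambda I)w=H^0_+w$. Since $M$ has rank at most $2K^*$, all but the $2K^*$ lowest eigenvalues of $H_+$ are at least $\lambda_{\min}(H_+^0)\ge-1$. Projecting onto their eigenspace gives $(\lambda-1)\|(I-\hat P)w\|\le\|H_+^0\|\le C$. For negative eigenvalues use $H_-$. Summing over the eigenvectors proves (B.5).

*Part (a).* By (A.1), (B.3) and (B.5),

$$\|I_JM_l(I-\hat P)\|_F\le\|I_JP_l\|_F\,\|M_l(I-\hat P)\|\le C\sqrt{s/n}.$$

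For $L\ge256K^*\mu$, Proposition 1 gives $\|I_J\Lambda I_O\|_F\le\|\Lambda\|_F/4$. Therefore

$$\|I_J\Lambda U\|_F\ge\|I_J\Lambda\|_F-\|I_J\Lambda(I-\hat P)\|_F-\|I_J\Lambda I_O\|_F\ge\big(\tfrac1{\sqrt2}-\tfrac14\big)\|\Lambda\|_F-C\sqrt{s/n}.$$

*Part (b).* Choose $K$ orthonormal eigenvectors of $M$ whose eigenvalues have modulus at least $\kappa_m>1$. Suppose $K_+$ of these eigenvalues are positive and $K_-$ are negative. If $Mv=\lambda v$ is one of the chosen pairs, then $v$ is a convex combination of the vectors $M_lv/\lambda\in\operatorname{col}(\Theta_l)$, which have norm at most $1+C_0$. Hence $\|v\|_\infty\le C/\sqrt n$.

Apply Lemma 6 to each chosen eigenvector, with the sign of its eigenvalue and failure probability $\beta/K$. Let $x=\sum a_jx_j$ be a combination of the vectors obtained for the positive eigenvalues. These vectors are linearly independent, and

$$\|x\|\le C\|a\|,\qquad x^\top Mx\ge\kappa_m\|a\|^2,\qquad x^\top H^0_+x\le(z+C\varepsilon)\|a\|^2 .$$

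Since $\kappa_m>z$, a small $\varepsilon$ gives $x^\top H_+x\le-2c_1\|x\|^2$ for a constant $c_1>0$. So the $K_+$ lowest eigenvalues of $H_+$ are at most $-2c_1$. Let $\Psi_+$ contain their eigenvectors. Since $H_+^0\succeq-o_P(1)I$, we get $\Psi_+^\top M\Psi_+\succeq c_1I$. In the same way, the $K_-$ lowest eigenvectors of $H_-$ satisfy $\Psi_-^\top M\Psi_-\preceq-c_1I$.

Put $\Psi=(\Psi_+,\Psi_-)$, so that $\|\Psi\|\le\sqrt2$ and $\hat P\Psi=\Psi$. For $a=(a_+,a_-)\in\mathbb R^K$, let $\tilde a=(a_+,-a_-)$. The cross terms cancel in $\tilde a^\top\Psi^\top M\Psi a$, so this quantity is at least $c_1\|a\|^2$. Hence $\|\hat V^\top M\Psi a\|\ge c_1\|a\|/\sqrt2$. By (B.5), also $\|M\Psi a\|\le\|\hat V^\top M\Psi a\|+C\|a\|$. Thus there is $\gamma\in(0,1)$, free of $L$, such that

$$\|\hat V^\top M\Psi a\|\ge5\gamma(\|a\|+\|M\Psi a\|)\quad\text{for all } a. \tag{B.6}$$

We have $\|M_l\Psi a\|\le\|M\Psi a\|+\sqrt2C_0\|a\|$. So (A.1) gives $\|I_OM\Psi a\|\le CL^{-1/2}(\|a\|+\|M\Psi a\|)$. Fix $L$ so large that (B.6) holds with $U$ and $4\gamma$ in place of $\hat V$ and $5\gamma$, and set $\delta_0=\gamma$.

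If $\|\Lambda U\|_F>\gamma$, the claim follows from (B.3). Otherwise, let $M_l^\circ$ be a rank-$K$ spectral truncation of $M_l$. Then $\|U^\top(M_l^\circ-M)\|\le\gamma+\delta\le2\gamma$, and so

$$\|U^\top M_l^\circ\Psi a\|\ge\gamma(\|a\|+\|M\Psi a\|)\ge c\|M_l^\circ\Psi a\|.$$

It follows that $M_l^\circ\Psi$ has rank $K$ and spans $\operatorname{col}(M_l^\circ)$, and that $\|U^\top w\|\ge c\|w\|$ on this space.

Let $V_l$ be an orthonormal basis of the space, and define $F_l=V_l(U^\top V_l)^+$ using the pseudoinverse. Then $\|F_l\|\le C$, $\|I_JF_l\|_F\le C\sqrt{s/n}$ and $(I-F_lU^\top)M_l^\circ=0$. With $E=(M_1-M_1^\circ)-(M_2-M_2^\circ)$, we obtain the identity

$$\Lambda=F_1U^\top\Lambda+(I-F_1U^\top)\Lambda UF_2^\top+(I-F_1U^\top)E(I-UF_2^\top).$$

Here $\|E\|\le2\delta$, and $\|I_JE\|_F\le2\delta\sqrt{\mu s/n}$ by (A.1). Multiplying the identity by $I_J$ gives

$$\|\Lambda\|_F\le\sqrt2\|I_J\Lambda\|_F\le C\|\Lambda U\|_F+C\delta\sqrt{s/n},$$

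which proves (b). ∎

Training and test edges are dependent. The next lemma shows that conditioning on the pooled training counts creates no false signal and barely distorts the true one.

**Lemma 2.** *Given $A$, the variables $D_{ij}$, $i<j$, are independent. Each is a difference of two possibly dependent Poisson-binomial variables with means at most $Cd/n$, and it is symmetric if $\Delta_{ij}=0$. Moreover,*

$$\mathbb E(D_{ij}\mid A)=(\tau/m)\Delta_{ij}r_{ij},\qquad 0\le r_{ij}\le1+C\rho,\qquad\mathbb Er_{ij}=1.$$

*Proof.* Conditional independence holds because different pairs are independent. Symmetry follows as in Section B.2.

Fix a pair, with edge probabilities $\theta_t\le2b\rho$, and put $p=1-1/m$. Given $A_{ij}=a$, the test count in a window has generating function proportional to the coefficient of $y^a$ in $\prod_t(1-\theta_t+\theta_tx_t/m+p\theta_ty)$. Here $x_t=x$ in the window and $x_t=1$ outside it, so the Fact applies. Given all training indicators, each test indicator $Y_t$ has mean at most $\theta_t/(1-\theta_t)$. This gives the bound on the means.

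Take $t$ in the left window and $t'$ in the right window, and let $R$ be the training count at the other $T-2$ times. Its law does not depend on the choice of $t,t'$. A test edge is not a training edge, so

$$\mathbb E[Y_t;A_{ij}=a]=\frac{\theta_t}{m}\Big[\mathbb P(R=a)+p\theta_{t'}\{\mathbb P(R=a-1)-\mathbb P(R=a)\}\Big].$$

The term containing $\theta_t\theta_{t'}$ is symmetric in $t,t'$. Thus $\mathbb E[Y_t-Y_{t'};A_{ij}=a]=\Delta_{ij}\mathbb P(R=a)/m$. This gives the stated formula, with $r_{ij}=\mathbb P(R=a)/\mathbb P(A_{ij}=a)$ evaluated at $a=A_{ij}$. The remaining claims follow from $\mathbb P(A_{ij}=a)\ge(1-2b\rho)^2\,\mathbb P(R=a)$. ∎

**Lemma 3.** *Assume (B.2) and (B.3). Condition on a value of $A$ for which $\hat z\asymp\sqrt d$ and $\|\Gamma\|_F^2\le C\mathcal E$. Suppose that either*

*(i) $s>\sqrt n$ and $\|\Gamma U\|_F^2\ge c\mathcal E$, or*

*(ii) $s\le\sqrt n$ and $\|I_J\Gamma U\|_F^2\ge c\mathcal E$.*

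*If $\bar c$ and $n$ are large enough, Step 4 rejects with conditional probability at least $1-\beta$.*

*Proof.* All expectations are conditional on $A$. Let $Q_k^*$ be the statistic of one copy, and let $g_k=\mathbb EQ_k-\mathbb EQ_k^*$. If $g_k>0$, Chebyshev's inequality and a union bound over the copies show that the comparison at level $k$ fails to reject with probability at most

$$C\{\operatorname{Var}Q_k+(k+1)^2\operatorname{Var}Q_k^*\}/g_k^2. \tag{B.7}$$

The scores form at most $8K^*$ families, one for each column $u$ and each side of the diagonal. Within a family, the scores use disjoint pairs and are independent. So each variance in (B.7) is at most $8K^*$ times the sum of the variances of its terms.

Consider a score $Z$ of node $i$, with mean $\nu$ and sign-flipped version $Z^*$. Let $Z_{\mathcal I}$ be its partial sum over $j\in\mathcal I$, and put $\tilde Z_{\mathcal I}=Z_{\mathcal I}-\mathbb EZ_{\mathcal I}$. A Poisson-binomial variable $N$ with mean $a$ satisfies $\mathbb Ee^{t(N-a)}\le e^{at^2}$ for $|t|\le1$. Lemma 2, the Cauchy–Schwarz inequality and $\|u\|_\infty^2\le L/n$ then give

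$$\mathbb E\exp(t\tilde Z_{\mathcal I})\le\exp(Ct^2\|u_{\mathcal I}\|^2),\qquad|t|\le c\sqrt d. \tag{B.8}$$

The same bound holds when the centered summands receive random signs. The randomly signed means form a sub-Gaussian sum with variance at most $L\|\Gamma_i\|^2/n\le C$, where $\Gamma_i$ is row $i$. Using $x^2/2+x^4/24\le\cosh x-1$, we obtain for $p=2,4$

$$\mathbb E\tilde Z_{\mathcal I}^{\,p}\le C\|u_{\mathcal I}\|^2,\qquad\mathbb E(Z^*_{\mathcal I})^p\le C(\|u_{\mathcal I}\|^2+\|\Gamma_i\|^2/n)\le C'. \tag{B.9}$$

Since $|\phi_k(\nu+x)-\phi_k(\nu)|\le2|\nu x|+x^2$, it follows that

$$\operatorname{Var}\phi_k(Z)\le C(1+\nu^2). \tag{B.10}$$

Also $\sum\nu^2\le C\|\Gamma\|_F^2\le C\mathcal E$, where the sum runs over all scores.

*Case (i).* Take $k=0$. The two scores of a node have means that add up to $(\Gamma u)_i$. Hence

$$g_0=\sum\nu^2-\sum_u\sum_{i,j}\Gamma_{ij}^2u_j^2\ge\tfrac12\|\Gamma U\|_F^2-\tfrac Ln\|\Gamma\|_F^2\ge c\mathcal E.$$

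Both variances are at most $Cn$. By (B.2), $\mathcal E\ge\bar c^2\sqrt n\log2$. So (B.7) is at most $C/\bar c^4$.

*Case (ii).* Taking $t=\pm c\sqrt k$ in (B.8) gives $\mathbb E\phi_k(\tilde Z_{\mathcal I})^2\le Ce^{-c_2k}$ for $1\le k\le d$ and a constant $c_2>0$. Choose $k=\lceil2\ell_n/c_2\rceil$. Then $ne^{-c_2k}\le s^2$. By (B.2), $k\le\min(d,n)$ for large $\bar c$ and $n$, and $\mathcal E\ge c\bar c^2sk$.

For $i\in J$, the bounds $x^2/2-k\le\phi_k(x)\le x^2$ give $\mathbb E\phi_k(Z)-\mathbb E\phi_k(Z^*)\ge\nu^2/2-k-C$.

For $i\notin J$, write $Z=Z_{J^c}+Z_J$. The variable $Z_{J^c}$ is symmetric and has the same law as $Z^*_{J^c}$. The function $f(y)=\mathbb E\phi_k(Z_{J^c}+y)$ is even and convex, with a 2-Lipschitz derivative. Hence $f(0)\le f(y)\le f(0)+y^2$, and

$$\mathbb E\phi_k(Z)-\mathbb E\phi_k(Z^*)\ge-\mathbb E(Z_J^*)^2 .$$

By (B.9) and $\|u_J\|^2\le Ls/n$, the sum of $\mathbb E(Z_J^*)^p$ over all scores is at most $Cs$ for $p=2,4$. Altogether,

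$$g_k\ge\tfrac14\|I_J\Gamma U\|_F^2-Csk\ge c\mathcal E .$$

For the variances, use $\phi_k(x+y)^2\le8\phi_k(x)^2+8y^4$ on the rows outside $J$. This gives

$$\operatorname{Var}Q_k^*\le C(s+ne^{-c_2k})\le Cs^2.$$

For $Q_k$, apply (B.10) to the scores with $i\in J$ or $|\nu|>1$. Every other score satisfies $\mathbb E\phi_k(Z)^2\le C(e^{-c_2k}+\nu^2+s/n)$. Thus $\operatorname{Var}Q_k\le C(s^2+\mathcal E)$, and (B.7) is at most $C(k^2s^2+\mathcal E)/\mathcal E^2\le C/\bar c^2$. ∎

## C Spectral properties of the Bethe Hessian and additional technical results

This section uses established techniques. Lemma 4 follows the non-backtracking trace method of Benaych-Georges et al. (2020) and the weighted Ihara–Bass identity (Watanabe and Fukumizu, 2009); see also Stephan and Massoulié (2020). Lemma 6 uses self-avoiding paths as in Massoulié (2014). Dong and McKenzie (2026) construct related approximate eigenvectors for block models of fixed degree. We give full proofs because we need the statements for general low-rank means at every diverging degree.

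If $0\le S_{ij}\le b/n$ and $\|S\|\le1$, then the rows of $S$ have norm at most $b/\sqrt n$. Consequently

$$(S^k)_{ij}\le b^2/n\qquad\text{for all }k\ge1. \tag{C.1}$$

**Lemma 4.** *Let $d\to\infty$, and let $S$ be any symmetric matrix with $0\le S_{ij}\le b/n$ and $\|S\|\le1$. Let $N$ be a count matrix with $\mathbb EN_{ij}\le dS_{ij}$. Put $W=(N-\mathbb EN)/\sqrt d$ and $G=\operatorname{diag}(N\mathbf 1)/d$. For fixed $z\ge1$ and $\varepsilon>0$, w.h.p.*

$$\pm W\preceq(z+\varepsilon)I+G/z .$$

*Proof. Step 1: reduction to small entries.* Let $a=\mathbb EN_{ij}\le bd/n$ and $\zeta_{ij}=(N_{ij}-a)^2-N_{ij}$. Then

$$\mathbb E\zeta_{ij}\le0,\qquad\mathbb E\zeta_{ij}^2\le Ca^2,\qquad\mathbb E\zeta_{ij}^4\le C(a^2+a^4).$$

For $a\ge1$, the last two bounds follow from Rosenthal's inequality. For $a<1$, write $\zeta_{ij}=N_{ij}(N_{ij}-1)-2aN_{ij}+a^2$ and use that the $k$th factorial moment is at most $a^k$.

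A centered row sum of $\zeta$ thus has fourth moment at most $C(d^2/n+d^4/n^2)$. Since $\sum_j\zeta_{ij}=d\{(W^2)_{ii}-G_{ii}\}$, a union bound gives

$$(W^2)_{ii}\le G_{ii}+o_P(1)\quad\text{uniformly in } i. \tag{C.2}$$

For fixed $t>0$ and large $n$, the event $|W_{ij}|>t$ implies $\zeta_{ij}>t^2d/2$. So $\sum_{i,j}\mathbb P(|W_{ij}|>t)=O(d^{-2}+n^{-2})$.

Choose $t_n\to0$ so slowly that this sum still vanishes at $t=t_n/2$. Truncate the entries at $t_n/2$ and recenter them. This does not increase variances. By the Cauchy–Schwarz inequality, it changes $W$ w.h.p. by a matrix of Frobenius norm $o(1)$. In view of (C.2), it now suffices to prove, for entries bounded by $t_n$ and each fixed $y>1$, that w.h.p.

$$\pm W\preceq yI+(1/y+o(1))\operatorname{diag}(W^2). \tag{C.3}$$

Taking $y=z+\varepsilon/2$ then proves the lemma.

*Step 2: the non-backtracking matrix.* Index $B$ by ordered pairs of distinct nodes, and set $(Bf)_{ij}=\sum_{l\ne i,j}W_{jl}f_{jl}$. Let $p=\lceil C_1\log n\rceil$. Then

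$$\mathbb E\|B^p\|_F^2\le n\sum_{w,w'}|\mathbb EW_wW_{w'}|.$$

The sum is over pairs of non-backtracking walks of length $p$ with the same first node and the same last node, and $W_w$ is the product of the entries along $w$.

A pair contributes only if it covers each of its edges at least twice. Suppose its union graph has $e\le p$ edges and $e+1-g$ nodes, where $g\ge0$. Its contribution is then at most $t_n^{2p-2e}\prod S_{ij}$, with the product taken over the edges.

Call a node of this graph special if it is an endpoint of the walks or has degree at least 3. Every other node has degree 2. Since $\sum(\deg-2)=2g-2$, there are $v\le2g+2$ special nodes, and all degrees are at most $2g+2$. The graph consists of $e'=v+g-1\le3g+1$ paths or loops between special nodes, which we call threads. We bound three quantities.

- By (C.1), the sum of $\prod S_{ij}$ over the labelings of a given graph is at most $n^v(b^2/n)^{e'}\le b^{6g+2}n^{1-g}$.
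- Listing the ends and length of each thread shows that there are at most $(2p)^{C(g+1)}$ unlabeled graphs with marked endpoints.
- A walk that enters a thread must traverse all of it. The two walks therefore make at most $2e'+2p-2e$ thread traversals, each chosen in at most $2g+2$ ways.

Combining these bounds,

$$\mathbb E\|B^p\|_F^2\le n^2\sum_{e\le p}\sum_{g\ge0}(Cp)^{C(g+1)}n^{-g}\{(2g+2)t_n\}^{2p-2e}.$$

The last factor is at most $\exp\{4p(g+1)t_n\}=n^{o(1)(g+1)}$, so the right side is at most $n^{2+o(1)}$. Take $C_1$ large, depending on $y$. Markov's inequality shows that the spectral radius of $B$ is less than $y$ w.h.p.

*Step 3: the Ihara–Bass identity.* For real $\lambda$ with $|\lambda|\ge y$, define the symmetric matrix $H(\lambda)$ by

$$H(\lambda)_{ij}=-\frac{\lambda W_{ij}}{\lambda^2-W_{ij}^2}\quad(i\ne j),\qquad H(\lambda)_{ii}=1+\sum_j\frac{W_{ij}^2}{\lambda^2-W_{ij}^2}.$$

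Suppose $H(\lambda)x=0$, and put $f_{ij}=(\lambda x_j-W_{ij}x_i)/(\lambda^2-W_{ij}^2)$. Then $\sum_lW_{jl}f_{jl}=x_j$, and so $(Bf)_{ij}=x_j-W_{ij}f_{ji}=\lambda f_{ij}$. Step 2 forces $f=0$, and hence $x=0$.

Thus $H(\lambda)$ is nonsingular for $|\lambda|\ge y$. It tends to $I$ as $|\lambda|\to\infty$, so $H(\pm y)$ is positive definite. Finally, $H(\pm y)$ differs from $I\mp W/y+\operatorname{diag}(W^2)/y^2$ by a symmetric matrix whose $i$th absolute row sum is at most $Ct_n(W^2)_{ii}$. This gives (C.3). ∎

The last two lemmas use the notation of Section B.1.

**Lemma 5.** *Let $N=A$, or let $N=\sum_tX^{(t)}$ with $T\bar d$ in place of $d$. Define $W,G$ as in Lemma 4, and put $\Pi=\Pi_m(N)$. The following hold w.h.p.*

*(i) Retained nodes have $G_{ii}\le2m$, and removed nodes have $G_{ii}>2b$.*

*(ii) Any matrix $F$ with entries $O(\sqrt d/n)$ satisfies $\|F-\Pi\{F-\operatorname{diag}(F)\}\Pi\|=o(1)$.*

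*(iii) For $N=A$, we have $\hat z/\sqrt d=z+o_P(1)$ and, in operator norm,*

$$H_\pm^0:=\hat H_\pm/\sqrt d\pm M=zI+\Pi(G/z\mp W)\Pi+o_P(1).$$

*Moreover, $-o_P(1)I\preceq H_\pm^0\preceq CI$.*

*Proof.* By (B.1), $1\le\|S\|_F^2\le(b/n)\mathbf 1^\top S\mathbf 1$. So $\mathbf 1^\top S\mathbf 1/n\in[1/b,1]$. By Chebyshev's inequality, the average of the $G_{ii}$ lies in $[1/(2b),2]$ w.h.p. Since $m\ge4b^2$, this proves (i).

Chernoff's bound gives $\mathbb P(G_{ii}>2b)\le e^{-d/3}$, so w.h.p. at most $ne^{-d/4}$ nodes are removed. Deleting their rows and columns changes $F$ by $O(\sqrt d\,e^{-d/8})$ in Frobenius norm. Deleting the diagonal changes it by $O(\sqrt d/n)=o(1)$ in operator norm. This proves (ii).

Lemma 4 and (i) give $\|\Pi W\Pi\|\le C$. By (ii), $\Pi A\Pi/\sqrt d=M+\Pi W\Pi+o(1)$. Since $\|M\|=\sqrt d$, we obtain the limit of $\hat z/\sqrt d$ and the expansion. The two bounds on $H^0_\pm$ follow from Lemma 4 and (i). ∎

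**Lemma 6.** *Let $P$ be the projector onto $\operatorname{col}(M)$, and let $v\in\operatorname{col}(M)$ be a deterministic unit vector with $\|v\|_\infty\le C/\sqrt n$. For each $\beta'>0$ there is a constant $C'$ with the following property. For every fixed $\varepsilon>0$ and either sign, with probability at least $1-\beta'-o(1)$ there is a vector $x$ such that*

$$Px=v,\qquad\|x\|\le C',\qquad\|H^0_\pm x-zv\|\le\varepsilon .$$

*Proof.* We treat $H_+^0$. For the other sign, replace $W$ by $-W$. Put $G_0=\operatorname{diag}(S\mathbf 1)\preceq bI$. For $i\ne j$,

$$\mathbb EW_{ij}^2=(1-O(\rho))S_{ij}\le S_{ij},\qquad\mathbb EW_{ij}^4\le C\{1/(nd)+1/n^2\}=o(1/n).$$

In particular, $\mathbb E|W_{ij}|^r\le C/n$ for $r=2,3,4$.

Define $f_0=v$ and

$$f_k(i)=\sum W_{i_0i_1}\cdots W_{i_{k-1}i_k}v_{i_k},$$

where the sum is over self-avoiding paths with $i_0=i$. Products over different edge sets are orthogonal. For $k\ge1$ and any deterministic unit vector $w$, we have

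$$\mathbb E\|f_k\|^2\le b^2,\qquad\mathbb E(w^\top f_k)^2\le2b^2/n,\qquad\mathbb Ef_k(i)^4\le C_k/n^2. \tag{C.4}$$

The first two bounds follow from (C.1). For the third, four paths from $i$ whose union has $e$ edges visit at most $e$ other nodes, and each edge contributes at most $C/n$.

We claim that $e_k=Wf_k-f_{k+1}-G_0f_{k-1}$ satisfies $\mathbb E\|e_k\|^2=o(1)$ for each fixed $k\ge1$. Split the terms of $(Wf_k)(i)$ according to the position of $i$ in the path $i_0,\dots,i_k$.

- Paths that avoid $i$ give $f_{k+1}(i)$.
- If $i=i_r$ with $r\ge2$, the term has $k+1$ distinct edges on $k+1$ nodes. Each edge set occurs boundedly often. Summed over $i$, these terms have second moment at most $C_k\|v\|_\infty^2=o(1)$.
- If $i=i_1$, the term contains $W_{ii_0}^2$. Replacing this factor by its mean produces an error whose total second moment is at most $C_kn^{k+1}\,o(1/n)\,n^{-(k-1)}\|v\|_\infty^2=o(1)$. Summing the means over the admissible $i_0$ gives $(G_0)_{ii}+o(1)$ uniformly. By orthogonality, these terms equal $G_0f_{k-1}$ up to $o(1)$ in $L^2$.

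This proves the claim. Also $Wf_0=f_1$.

For a fixed integer $p$, let $x_0=\sum_{k=0}^pz^{-k}f_k$ and $y=(G_0/z-W)x_0$. The sums telescope:

$$zx_0+y-zv=z^{-p-1}G_0f_p-z^{-p}f_{p+1}-\sum_{k=1}^pz^{-k}e_k. \tag{C.5}$$

Since $z>1$, the $L^2$ norm of $x_0$ is bounded uniformly in $p$. The $L^2$ norm of (C.5) is at most $Cz^{-p}+o(1)$.

It remains to account for the observed degrees and the removed nodes. We have

$$\Pi(G/z-W)\Pi x_0-y=\Pi(G-G_0)x_0/z+\Pi W(I-\Pi)x_0-(I-\Pi)y. \tag{C.6}$$

Uniformly in $i$, $\mathbb E(G-G_0)_{ii}^4=o(1)$. With (C.4) and the Cauchy–Schwarz inequality, this gives $\|(G-G_0)f_k\|=o_P(1)$ for each $k\ge0$, which controls the first term.

By Lemma 5(i), a removed node satisfies $1+G_{ii}\le3(G-G_0)_{ii}^2$. Hence $\|(I+G)^{1/2}(I-\Pi)f_k\|=o_P(1)$. By (C.5), this controls the third term.

For the second term, Lemma 4 gives $\|(I+G)^{-1/2}W(I+G)^{-1/2}\|\le2$. Therefore

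$$\|\Pi W(I-\Pi)x_0\|\le2\sqrt{1+2m}\,\|(I+G)^{1/2}(I-\Pi)x_0\|=o_P(1).$$

So (C.6) is $o_P(1)$, and Lemma 5(iii) yields $H_+^0x_0=zx_0+y+o_P(1)$.

Finally, put $x=v+(I-P)(x_0-v)$. Then $Px=v$, and $\|x-x_0\|=o_P(1)$ by (C.4), since $P$ has rank at most $2K^*$. Choose $C'$ by Markov's inequality, independently of $p$. Then take $p$ large in terms of $\varepsilon$ and $\beta'$. This completes the proof. ∎
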